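# A Short Regret Analysis of Multiplier Bootstrap-based Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiplier Bootstrap-based Exploration (MBE) ranks bandit arms by randomly weighted averages of rewards and pseudo-rewards. Wan, Wei, Kveton and Song (2023) gave near-optimal regret bounds for it in sub-Gaussian multi-armed bandits, through a long analysis of ratios of correlated variables. We give a short, self-contained proof from one Chernoff bound and one Gaussian regression. It yields both of their bounds, with smaller constants and under a weaker tuning condition.

## 1. Introduction

A randomized bandit algorithm has low regret when its index has two properties. The index of a well-sampled arm must concentrate, and that of the best arm must keep some chance of being high after an unlucky start. Neither property is immediate for MBE. The same weights enter the numerator and the denominator of its index, the denominator can be negative, and the rewards are unbounded.

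Wan et al. (2023) handle the index with two good events, six regret components and a purpose-built inequality for sub-exponential variables. This leads us to ask:

*How much of that machinery does the regret guarantee need?*

**Contribution.** We show that all three devices can be dropped (Table 1). First, we integrate out the rewards before the weights. The random bootstrap variance then never appears, and concentration reduces to a Gaussian integral. Second, we regress the numerator on the denominator. This gives anti-concentration while accounting for the sign of the denominator. Third, we feed both estimates into a direct count of pulls. For a fixed weight distribution, this also improves the dependence on the pseudo-reward weight $\lambda$ from $\lambda^4\log\lambda$ to $\lambda^2$.

*Table 1. The two analyses of MBE.*

| | Wan et al. (2023) | This paper |
|---|---|---|
| Lemmas | 13 | 3 |
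| Concentration | six components and a sub-exponential inequality | one Chernoff bound |
| Random bootstrap variance | bounded using an auxiliary event | no upper bound needed |
| Growth of the bound in $\lambda$ | $\lambda^4\log\lambda$ | $\lambda^2$ |

## 2. Related Work

The closest work is Wan et al. (2023), and we know of no other proof of their theorem. All numbering and constants that we quote from it refer to the arXiv version of February 2023.

Our count of pulls is not new. Charging the underestimation of the best arm to its inverse probability of optimism is due to Agrawal and Goyal (2013). Kveton et al. (2019, Theorem 1) stated the argument for general randomized indices and applied it to bootstrapping with pseudo-rewards. Wang et al. (2020) and Wan et al. (2023) both start from that statement. We prove the version we need directly. Bounding the inverse probability through a Gaussian lower tail and an exponential square moment also has precedents, in Mazumdar et al. (2020, Lemma 15) and Wan et al. (2023, Lemma D.1).

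The probabilistic tools are classical too. Linearizing a ratio of normal variables goes back to Geary (1930), and Wan et al. use it in their Lemma E.3. Marsaglia (2006) describes the reduction of such a ratio to independent normals. Integrating out one factor of a sub-Gaussian product is familiar from proofs of the Hanson–Wright inequality (Rudelson and Vershynin, 2013). What we add is their use on the MBE index, in Lemmas B.1 and B.2.

Finally, other work simplifies bandit proofs through general conditions. Baudry et al. (2023) assume two-sided bounds on the probability of sampling each arm. Krishnamurthy (2025) treats optimistic indices with uniformly small perturbations. Neither condition is supplied by the definition of MBE.

## 3. Preliminary

**Setup.** There are $K$ arms. The $i$-th pull of arm $k$ returns $R_{k,i}$. The rewards are independent, and identically distributed within each arm. As in Wan et al., arm $k$ has mean $\mu_k\in[0,1]$ and is $\sigma_k$-sub-Gaussian:
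$$\mathbb E\,e^{u(R_{k,i}-\mu_k)}\le e^{u^2\sigma_k^2/2}\qquad\text{for all }u\in\mathbb R .$$
Arm 1 has the largest mean, and $\Delta_k=\mu_1-\mu_k$. If $N_k(t)$ is the number of pulls of arm $k$ in the first $t$ rounds, the regret is $\operatorname{Reg}_T=\sum_k\Delta_k\,\mathbb E N_k(T)$.

**Notation.** We write $\mathcal H$ for the $\sigma$-field generated by all the $R_{k,i}$, and $\Phi$ for the standard normal distribution function.

## 4. Multiplier Bootstrap-based Exploration

### 4.1. The algorithm

Fix $\lambda,\sigma_\omega>0$. In round $t$, an arm $k$ with $s\ge1$ observations receives the index
$$Y^t_{k,s}=\frac{\sum_{i=1}^s(\omega_iR_{k,i}+\lambda\omega_i')}{\sum_{i=1}^s(\omega_i+\lambda\omega_i'+\lambda\omega_i'')}.$$
The weights are independent $\mathcal N(1,\sigma_\omega^2)$ variables, independent of $\mathcal H$ and drawn afresh for each arm and round. We regard them as drawn for all $i\ge1$, so that $Y^t_{k,s}$ is defined for every $s$. We set $Y^t_{k,0}=+\infty$.

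MBE pulls an arm maximizing $Y_k(t):=Y^t_{k,N_k(t-1)}$, breaking ties with independent randomness. This is Algorithm 3 of Wan et al. We omit the superscript $t$ when the round is irrelevant.

### 4.2. Linearizing the index

Suppose $\lambda\ge1$. To a level $\theta\in[0,1]$ we attach the threshold
$$\tau=\frac{\theta+\lambda}{1+2\lambda}\in\Big[\frac13,\frac23\Big].\tag{1}$$
Then $Y_{k,s}-\tau=W/D$, where
$$W=\sum_{i=1}^s\big[\omega_i(R_{k,i}-\tau)+\lambda(1-\tau)\omega_i'-\lambda\tau\omega_i''\big],\qquad D=\sum_{i=1}^s(\omega_i+\lambda\omega_i'+\lambda\omega_i'').$$
Given $\mathcal H$, the pair $(W,D)$ is jointly Gaussian. Moreover, $D$ is independent of $\mathcal H$, and
$$\mathbb E[W\mid\mathcal H]=\sum_{i=1}^s(R_{k,i}-\theta),\qquad \frac{\mathbb ED}{\sqrt{\operatorname{var}D}}=\frac{(1+2\lambda)\sqrt s}{\sigma_\omega\sqrt{1+2\lambda^2}}\ge\frac{\sqrt s}{\sigma_\omega}.\tag{2}$$

## 5. Regret Analysis

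We allow each arm its own variance proxy. Define
$$V_k=\sigma_k^2+\sigma_\omega^2(\sigma_k^2+\lambda^2),\qquad M_k=18\,(V_k+5V_1).$$

**Theorem 5.1.** *If $\lambda\ge\max\{1,\,8\sigma_1/\sigma_\omega\}$, then for every $T\ge1$ MBE satisfies*
$$\operatorname{Reg}_T\le\sum_{k:\Delta_k>0}\Big\{7\Delta_k+\frac{M_k}{\Delta_k}\log T\Big\}\qquad\text{and}\qquad \operatorname{Reg}_T\le7K\mu_1+2\sqrt{\max_{k\ge2}M_k\cdot KT\log T}.$$

The proof is in Appendix A. The main theorem of Wan et al. follows by comparing constants.

**Corollary 5.2** (Wan et al., 2023, Theorem 5.1). *Let all rewards be 1-sub-Gaussian, let arm 1 be the only best arm, and let $\lambda\ge(1+4/\sigma_\omega)+\sqrt{4(1+4/\sigma_\omega)/\sigma_\omega}$. Then*
$$\operatorname{Reg}_T\le\sum_{k=2}^K\Big\{7\Delta_k+\frac{10(C_1^*+C_2^*)}{\Delta_k}\log T\Big\},$$
$$\operatorname{Reg}_T\le7K\mu_1+C_1^*K\log T+2\sqrt{C_2^*KT\log T},$$
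*where*
$$C_1^*=8\sqrt2\,C_3^*+38\sigma_\omega^2,\qquad C_2^*=5\lambda^2+45(3+\sigma_\omega^2)\lambda^4C_3^*+38\sigma_\omega^2,$$
$$C_3^*=1+\frac{\log[(1+15\sigma_\omega^{-2}+3\sigma_\omega+10\sigma_\omega^2)\lambda^2]}{3\log2}.$$

*Proof.* The hypothesis gives $\lambda\ge1+8/\sigma_\omega$, so Theorem 5.1 applies. Since $10\sigma_\omega^2\lambda^2\ge640>2^9$, we have $C_3^*\ge4$. Hence $C_1^*\ge0$ and, as $\lambda\ge1$,
$$C_2^*\ge540+180\sigma_\omega^2\lambda^2+38\sigma_\omega^2\ge108(1+\sigma_\omega^2+\sigma_\omega^2\lambda^2)=M_k.\qquad\square$$

**Unequal variance proxies.** Theorem C.1 of Wan et al. is covered as well. Its tuning condition implies $\lambda\ge1+8\sigma_1/\sigma_\omega$. Its bounds are those of our Theorem 5.1 with extra nonnegative terms, and with $M_k$ replaced by a constant $C_2$. Put $\bar\sigma=\max_j\sigma_j$. Dropping nonnegative terms from the definition of $C_2$, and then using $\sigma_1^2\le\sigma_\omega^2\lambda^2/64$, gives
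$$C_2\ge50\sigma_k^2+160(1+\bar\sigma^2)\sigma_\omega^2\lambda^2\ge18\sigma_k^2+110(1+\bar\sigma^2)\sigma_\omega^2\lambda^2\ge M_k .$$

**Technical challenges.** The first obstacle is that $\operatorname{var}(W\mid\mathcal H)$ is an unbounded quadratic function of the rewards. Much of the original proof is spent averaging a Gaussian tail over this variance. Without conditioning, however, $W$ is a sum of i.i.d. terms, so a Chernoff bound applies (Lemma B.1).

The second obstacle is the sign of $D$. The proof of Lemma D.1 in Wan et al. identifies $\{Y_{1,s}>\tau\}$ with $\{W>0\}$, which is valid only on $\{D>0\}$. For fixed $s$, the probability that $D<0$ tends to $1/2$ as $\sigma_\omega\to\infty$, so it cannot be neglected. Lemma B.2 exhibits an event on which $W$ and $D$ are both positive.

**Tuning parameters.** The condition $\lambda\ge1$ keeps $\tau$ in $[1/3,2/3]$. The condition $\sigma_\omega\lambda\ge8\sigma_1$ makes the noise of the pseudo-rewards dominate the sampling error of the best arm.

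## 6. Conclusion

The regret guarantee of MBE rests on two facts about the linear form $W$. Unconditionally, it is an i.i.d. sum with an explicit bound on its moment generating function. Given the rewards and the denominator, it still has variance at least $s\sigma_\omega^2\lambda^2/2$. Like the original theorem, our result concerns Gaussian weights redrawn in every round, and it does not cover the ensemble implementation of MBE.

## Appendix A. Main Proof

We deduce Theorem 5.1 from the two lemmas of Appendix B. Fix $k$ with $\Delta_k>0$. We claim that
$$\mathbb EN_k(T)\le7+\frac{M_k}{\Delta_k^2}\log T.\tag{3}$$
This is trivial for $T\le7$, so assume $T\ge8$, which gives $\log T\ge2$.

**Step 0: Splitting the pulls.** Take $\theta=(\mu_1+\mu_k)/2$ and $\tau$ as in (1). For $j\in\{1,k\}$, put $n_j=9V_j/\Delta_k^2$ and $L_j=n_j\log T$. If arm $k$ is pulled in round $t$, at least one of the following holds:

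- **(a)** $N_k(t-1)\le L_k$.
- **(b)** $Y^t_{k,s}>\tau$ for some $s>L_k$, or $Y^t_{1,s}\le\tau$ for some $s>L_1$.
- **(c)** $Y_j(t)\le\tau$ for every arm $j$, and $1\le N_1(t-1)\le L_1$.

Indeed, if (a) and (b) fail, then the largest index $Y_k(t)$ is at most $\tau$. So $Y_1(t)\le\tau$, which rules out both $N_1(t-1)=0$ and $N_1(t-1)>L_1$.

At most $1+L_k$ pulls of arm $k$ are of type (a).

**Step 1: Rounds of type (b).** By Lemma B.1 with $|\theta-\mu_j|=\Delta_k/2$, their expected number is at most
$$T\sum_{j\in\{1,k\}}\sum_{s>L_j}2e^{-s/n_j}\le\sum_{j\in\{1,k\}}\frac{2}{1-e^{-1/n_j}}\le4+2n_1+2n_k .$$

**Step 2: Rounds of type (c).** Fix $s\ge1$ and let
$$Q_s=\mathbb P(Y_{1,s}>\tau\mid\mathcal H),\qquad B_t=\{N_1(t-1)=s,\ Y_j(t)\le\tau\text{ for all }j\ne1\}.$$
The event $B_t$ does not involve the round-$t$ weights of arm 1, so it is independent of $Y^t_{1,s}$ given $\mathcal H$. On $B_t\cap\{Y^t_{1,s}>\tau\}$, arm 1 receives its $(s+1)$-th pull in round $t$, so these events are disjoint over $t$. Therefore
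$$\sum_{t\le T}\mathbb P(B_t,\,Y^t_{1,s}\le\tau\mid\mathcal H)=\frac{1-Q_s}{Q_s}\sum_{t\le T}\mathbb P(B_t,\,Y^t_{1,s}>\tau\mid\mathcal H)\le\frac1{Q_s}-1 .$$
By Lemma B.2, the expected number of rounds of type (c) is at most
$$\sum_{1\le s\le L_1}\Big(9\max\Big\{1,\frac{\sigma_\omega}{\sqrt s}\Big\}-1\Big)\le8L_1+9\int_0^{\sigma_\omega^2}\Big(\frac{\sigma_\omega}{\sqrt x}-1\Big)dx=8L_1+9\sigma_\omega^2\le8L_1+n_1 .$$

**Step 3: Aggregating results.** Adding the three counts gives
$$\mathbb EN_k(T)\le5+n_k(\log T+2)+n_1(8\log T+3)\le5+(2n_k+10n_1)\log T,$$
which proves (3). Multiplying (3) by $\Delta_k$ and summing gives the first bound of the theorem.

For the second, let $\delta>0$. Arms with $\Delta_k\le\delta$ contribute at most $T\delta$ in total. Applying (3) and $\Delta_k\le\mu_1$ to the others gives
$$\operatorname{Reg}_T\le T\delta+7K\mu_1+\frac{K\max_{k\ge2}M_k\cdot\log T}{\delta}.$$
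Taking the infimum over $\delta$ completes the proof. $\square$

## Appendix B. Lemmas on Bounding Regret Components

Throughout, the hypothesis of Theorem 5.1 holds, $s\ge1$, $\theta\in[0,1]$, and $\tau,W,D$ are as in Section 4.2.

**Lemma B.1** (Concentration). *Let $k$ be any arm, and suppose that $\varepsilon=\theta-\mu_k$ satisfies $|\varepsilon|\le1/2$. Then*
$$\mathbb P\big(\varepsilon\,(Y_{k,s}-\tau)\ge0\big)\le2\exp\Big(-\frac{4s\varepsilon^2}{9V_k}\Big).$$

*Proof.* Put $u=\varepsilon/V_k$, and let $W_1$ be the first summand of $W$. The event implies $D\le0$ or $uW\ge0$. By (2), the Gaussian tail bound and Markov's inequality, its probability is at most
$$e^{-s/(2\sigma_\omega^2)}+\big(\mathbb Ee^{uW_1}\big)^s.$$
The first term is at most $\exp(-4s\varepsilon^2/(9V_k))$, because $V_k\ge\sigma_\omega^2$. It remains to bound the second term by the same quantity.

Write the three weights in $W_1$ as $1+\sigma_\omega Z$, $1+\sigma_\omega Z'$ and $1+\sigma_\omega Z''$, with $Z,Z',Z''$ independent standard normals. Then
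$$W_1=-\varepsilon+(1+\sigma_\omega Z)(R_{k,1}-\mu_k)+\sigma_\omega(\mu_k-\tau)Z+\sigma_\omega\lambda\big[(1-\tau)Z'-\tau Z''\big].$$
Hold $Z$ fixed and integrate out $R_{k,1}$, $Z'$ and $Z''$. Sub-Gaussianity and $\tau^2+(1-\tau)^2\le5/9$ give
$$\mathbb Ee^{uW_1}\le\exp\Big(-u\varepsilon+\frac{u^2}2\Big[\sigma_k^2+\frac59\sigma_\omega^2\lambda^2\Big]\Big)\;\mathbb Ee^{aZ+bZ^2/2},$$
where $a=u\sigma_\omega(\mu_k+u\sigma_k^2-\tau)$ and $b=u^2\sigma_\omega^2\sigma_k^2$.

Since $\sigma_k^2\le V_k$, the point $\mu_k+u\sigma_k^2$ lies between $\mu_k$ and $\theta$. It is thus in $[0,1]$ and within $2/3$ of $\tau$, so $a^2\le\frac49u^2\sigma_\omega^2\lambda^2$. Since $V_k\ge\sigma_k^2+\sigma_\omega^2\ge2\sigma_k\sigma_\omega$, we also have $b\le\varepsilon^2/4\le1/16$. Lemma C.1(i) now yields
$$\log\mathbb Ee^{uW_1}\le-u\varepsilon+\frac8{15}u^2\Big[\sigma_k^2+\frac59\sigma_\omega^2\lambda^2+\frac49\sigma_\omega^2\lambda^2+\sigma_\omega^2\sigma_k^2\Big]=-\frac{7\varepsilon^2}{15V_k}\le-\frac{4\varepsilon^2}{9V_k}.\qquad\square$$

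**Lemma B.2** (Anti-concentration). *If $\theta\le\mu_1$, then $Q_s=\mathbb P(Y_{1,s}>\tau\mid\mathcal H)$ is positive and*
$$\mathbb E[1/Q_s]\le9\max\{1,\sigma_\omega/\sqrt s\}.$$

*Proof.* Condition on $\mathcal H$ and regress $W$ on $D$. By (2),
$$W=\sum_{i=1}^s(R_{1,i}-\theta)+\beta\,(D-\mathbb ED)+G,\tag{4}$$
where $\beta$ depends only on the rewards and $G$ is a centered Gaussian independent of $D$. The coefficients of $\omega_i'$ and $\omega_i''$ in $G$ are $\lambda(1-\tau-\beta)$ and $-\lambda(\tau+\beta)$. Whatever the value of $\beta$, their squares sum to at least $\lambda^2/2$. So $G$ has variance at least $v^2:=s\sigma_\omega^2\lambda^2/2$.

Let $X=v^{-1}\sum_{i=1}^s(R_{1,i}-\mu_1)$. Let $F$ be the event $\{D\ge\mathbb ED\}$ if $\beta\ge0$, and the event $\{0<D\le\mathbb ED\}$ otherwise. On $F$, the denominator is positive and the middle term of (4) is nonnegative. The first term of (4) is at least $vX$. Hence $W/D>0$ on $F\cap\{G>v|X|\}$. Independence, (2) and Lemma C.1(ii)–(iii) give
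$$Q_s\ge\Big[\Phi\Big(\frac{\sqrt s}{\sigma_\omega}\Big)-\frac12\Big]\Phi(-|X|)\ge\frac16\min\Big\{1,\frac{\sqrt s}{\sigma_\omega}\Big\}\,e^{-1/\pi-X^2}.$$

Now average over the rewards. The variable $X$ is centered and sub-Gaussian with variance proxy $2\sigma_1^2/(\sigma_\omega\lambda)^2\le1/32$. For an independent standard normal $Z$, Lemma C.1(i) gives
$$\mathbb Ee^{X^2}=\mathbb Ee^{\sqrt2XZ}\le\mathbb Ee^{Z^2/32}\le e^{1/30}.$$
The claim follows because $6e^{1/\pi+1/30}<9$. $\square$

## Appendix C. Technical Lemma

**Lemma C.1.** *Let $Z$ be standard normal, $a\in\mathbb R$, $0\le b\le1/16$ and $x\ge0$. Then:*

- *(i)* $\mathbb Ee^{aZ+bZ^2/2}\le\exp\big(\tfrac8{15}(a^2+b)\big)$;
- *(ii)* $\Phi(x)-\tfrac12\ge\tfrac13\min\{1,x\}$;
- *(iii)* $\Phi(-x)\ge\tfrac12e^{-1/\pi-x^2}$.

*Proof.* (i) Completing the square shows that the expectation equals $(1-b)^{-1/2}e^{a^2/(2(1-b))}$. Now use $-\log(1-b)\le b/(1-b)$ and $2(1-b)\ge15/8$.

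(ii) On $[0,\infty)$, the function $\Phi-\frac12$ is increasing and concave. It vanishes at $0$ and exceeds $1/3$ at $1$.

(iii) Shifting the variable of integration and applying Jensen's inequality gives
$$\Phi(-x)=\tfrac12e^{-x^2/2}\,\mathbb Ee^{-x|Z|}\ge\tfrac12e^{-x^2/2-x\sqrt{2/\pi}}.$$
Finally, $x\sqrt{2/\pi}\le x^2/2+1/\pi$. $\square$
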